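\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\def\R{\mathbf{R}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sd}{sd}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title[]{Federated Convex Optimization at the Cost of Averaging: Cutting Planes with Quantized Gradient Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper shows that $m$ clients can minimize a sum of bounded convex functions of $n$ variables to accuracy $\epsilon$ by uploading $O((m+n)\,n\log(2n)\log(1/\epsilon))$ bits in total. The best previous bound for this class was $\widetilde O(mn^2)$. The protocol is deterministic, allows convex constraints, needs no smoothness, and keeps the $O(n\log(1/\epsilon))$ iterations of the center-of-gravity method. For $m\ge n$, its cost is within a factor $O(\log 2n)$ of what a deterministic protocol needs just to average $m$ vectors. A randomized variant removes this factor when $m$ is polynomially larger than $n$, and so determines the high-accuracy bit complexity of the problem up to a constant.
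\end{abstract}

\maketitle

\section{Introduction}

In federated optimization, a server minimizes a sum of $m$ convex functions of $n$ variables, each owned by a different client. A first-order method solves this problem by collecting $m$ gradients per iteration. With Nesterov's method \cite{Nes83}, the number of iterations grows as $\sqrt\kappa$, where $\kappa$ is the condition number. With a cutting-plane method, it is $O(n\log(1/\epsilon))$ for every bounded convex function \cite{Lev65,New65}. In both cases, the iteration count is multiplied by the $mn$ numbers that the clients upload each time.

Much work has gone into replacing the exact gradients by cheaper estimates that preserve the rate. The usual requirement is of strong-growth type: the error of a message must be proportional to the vector it encodes. Valls, Wang, Jiang and Tassiulas \cite{VWJT22} proposed a condition based instead on \emph{differences} of gradients. They observed that it accommodates constraints, and that it points to quantizers which reuse what was sent in earlier iterations. For accelerated methods, the benchmark among such schemes is ADIANA \cite{LKQR20,HHY23}, which uploads about $n(m+\sqrt{m\kappa})\log(1/\epsilon)$ numbers.

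That bound is polynomial in $\kappa$, and it does not cover non-smooth functions. To our knowledge, the best general bound without these limitations is $\widetilde O(mn^2)$ bits \cite{TL87,GLP+24}, which amounts to $n$ gradients from every client. On the other hand, the simplest instance of the problem, averaging $m$ vectors, costs $\widetilde\Theta(mn)$ bits, or one gradient per client. This leads to the question we study: with a suitable oracle with memory, how much more than averaging does convex optimization cost?

We show that it costs at most a logarithmic factor more as soon as $m\ge n$. For all $m$ and $n$, $\widetilde O(mn+n^2)$ bits suffice. A bound of this form was known for least squares \cite{GLP+24}, where it rests on spectral sparsification of the data matrix. Our result uses only convexity. The server keeps a lower model of each client's function. In each iteration, it asks about a $1/n$ fraction of the clients for the quantized difference between their subgradient and the slope of their model. This is enough to retain the optimal cutting-plane rate.

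Sec.~\ref{sec:main} states the results and Sec.~\ref{sec:tech} develops the algorithm. Sec.~\ref{sec:app} gives consequences for finite sums and federated learning. Related work and the proofs of the main results are in the supplementary material.

\section{Main Results}\label{sec:main}

Let $C\subset\R^n$ be a convex body (compact, with non-empty interior) known to everyone. Client $l\in\{1,\dots,m\}$ alone knows a continuous convex function $f_l:C\to\R$. We normalize the problem so that
\begin{equation}\label{eq:norm}
f_l\ge0\quad\text{and}\quad f:=\sum_{l=1}^m f_l\le1\quad\text{on }C,
\end{equation}
and write $f^\star=\min_C f$. For example, an average of $G$-Lipschitz functions on a set of diameter $R$ has this form after local shifts and division by $2GR$.

We count the bits sent by the clients, that is, we work in the \emph{blackboard model}. The bits sent so far are visible to everyone. They determine who speaks next and, at the end, the output. Randomized protocols may use public coins. The cost of a protocol is its worst-case number of bits, and all constants in $O(\cdot)$ are absolute.

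\begin{theorem}\label{th:main}
Let $\epsilon\in(0,1/2]$ and suppose Eq.~\eqref{eq:norm} holds. Algorithm~\ref{al:main} returns a point $x\in C$ with $f(x)-f^\star\le\epsilon$ after $O(n\log(1/\epsilon))$ iterations. In each iteration, all clients evaluate their functions at one common point, and at most $\lceil m/n\rceil$ of them compute a subgradient. The total number of bits is
\[
O\big((m+n)\,n\,\log(2n)\,\log(1/\epsilon)\big).
\]
With exact summaries in step $(\circ)$, the protocol is deterministic.
\end{theorem}

The algorithm stores a piecewise-affine model $h_l$ of each $f_l$ and a temperature $\tau$. Together they define a probability distribution $\pi$ on $C$. The exact summary of $\pi$ consists of its mean $x$, the norm $\|\cdot\|$ given by its covariance, and the Jensen gaps $J_l=\E_\pi[h_l]-h_l(x)$. Thus, step $(\diamond)$ compares $f_l(x)$ with the \emph{average} of the model $h_l$ under $\pi$.

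\begin{algorithm}[t]
\caption{}\label{al:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} convex body $C$; accuracy $\epsilon$.
\STATE \textbf{Set:} $h_1=\dots=h_m=0$; $\tau=1/n$; $b=\lceil m/n\rceil$.
\LOOP
\STATE $u\leftarrow\tau/b$; $h\leftarrow\sum_l h_l$; let $\pi$ have density proportional to $e^{-h/\tau}$ on $C$
\STATE $(\circ)$ Compute a summary $(x,\|\cdot\|,J_1,\dots,J_m)$ of $\pi$ (Definition~\ref{def:summary})
\STATE $(\diamond)$ For $l=1,\dots,m$, client $l$ sends in unary the largest integer $k_l\ge0$ with
\[
k_lu\le\big(f_l(x)-h_l(x)-J_l\big)_+\quad\text{and}\quad k_1+\dots+k_l\le b
\]
\IF{$k_1+\dots+k_m=b$}
\STATE $(\triangleright)$ Each client with $k_l\ge1$ sends the cut $c_l$ in Eq.~\eqref{eq:cut}; $h_l\leftarrow\max\{h_l,c_l\}$
\ELSIF{$5n\tau>\epsilon$}
\STATE $\tau\leftarrow\tau/2$
\ELSE
\STATE \textbf{return} $x$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

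The second result shows how close Theorem~\ref{th:main} is to optimal, and closes the gap when there are many clients.

\begin{theorem}\label{th:tight}
Let $\epsilon\in(0,1/2]$, and consider protocols that find an $\epsilon$-minimizer of every instance satisfying Eq.~\eqref{eq:norm}.
\begin{itemize}
\item[(i)] Let $C$ be the Euclidean unit ball. A deterministic protocol needs at least $\frac{mn}{2}\log_2\frac1{4\epsilon}$ bits. A randomized protocol with success probability $2/3$ needs at least $mn\log_2\frac{1}{18m\sqrt\epsilon}$ bits.
\item[(ii)] If $m\ge n^9\log(2n/\epsilon)$, then for every $C$ there is a randomized protocol with success probability $2/3$ that uses $O(mn\log(2n/\epsilon))$ bits.
\end{itemize}
In particular, if $m\ge n^9\log(2n/\epsilon)$ and $\epsilon\le(18m)^{-4}$, the randomized bit complexity on the ball is $\Theta(mn\log(1/\epsilon))$.
\end{theorem}

\textbf{Convergence and complexity.} The iteration count in Theorem~\ref{th:main} is the best possible in the worst case for first-order methods, even with one client and exact gradients \cite{NY83}. The cheaper oracle therefore costs only a constant factor in the rate. When $m\ge n$, an average client sends $O(\log 2n)$ bits per iteration and $O(\log(1/\epsilon))$ vectors during the whole run. By Theorem~\ref{th:tight}(i), no deterministic protocol can then save more than a factor $O(\log 2n)$, for any $\epsilon\le1/8$. The hard instance there is the averaging problem. The server's work can be done in randomized polynomial time (Proposition~\ref{th:time}).

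\textbf{Scope.} The bounds concern the uplink, or a broadcast channel on which each bit is counted once. They do not apply when the server pays separately for each copy of a message. For $m<n$, we do not prove that the term $n^2$ is necessary. The server's computation relies on log-concave sampling, and we make no claim about its speed in practice.

\textbf{Technical novelty.} Keeping one model per summand is the multicut idea of stochastic programming \cite{BL88}. Gibbs distributions with a decreasing temperature come from simulated annealing \cite{KV06}. The two were combined by Dong et al.\ \cite{DJL+22}, whose bound allows each summand as many cuts as it has variables, up to logarithms. We pay for the dimension once for all the summands. The reason is that the Jensen gaps of all the models add up to at most $n\tau$, however large $m$ is. The test in step $(\diamond)$ deducts from each client its share of this budget. Whatever remains is the mean of a \emph{concave} function, the tangent minus the model, and such a function reaches its mean with probability at least $1/e$.

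\section{Technical Approach}\label{sec:tech}

This section builds the oracle from the two properties that the convergence argument needs. The lemmas are proved in Appendix~\ref{sec:proofs}.

\subsection{Preliminaries}

Fix an iteration. Let $Y$ be a random point with law $\pi$, mean $\bar x$ and covariance $\Sigma$. Expectations and probabilities in this section refer to $Y$. To allow numerical integration, we only ask for approximations of these quantities.

\begin{definition}[Summary]\label{def:summary}
A summary of $\pi$ consists of a point $x$ in the interior of $C$, a norm $\|w\|=(w^\top Mw)^{1/2}$, and numbers $J_1,\dots,J_m$ such that
\begin{itemize}
\item[(i)] $\Sigma\preceq M\preceq4\Sigma$;
\item[(ii)] $|\langle w,x-\bar x\rangle|\le\eta\|w\|$ for all $w$, where $\eta:=10^{-5}/(nb)$;
\item[(iii)] $\E[h_l-a_l]\le J_l\le\E[h_l-a_l]+u$ for all $l$.
\end{itemize}
Here $a_l$ is the oldest affine piece of $h_l$ with $a_l(x)=h_l(x)$.
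\end{definition}

Since $a_l\le h_l$, we have $J_l\ge0$. The exact summary satisfies the definition. We will often use that $bu=\tau$ and $mu\le n\tau$.

\subsection{Setup and approach overview}

\underline{\textbf{Invariants.}} Let $S:=\{y\in C:f(y)\le f^\star+\epsilon\}$ and $h^\star:=\min_C h$. The algorithm maintains
\begin{equation}\label{eq:inv}
h_l\le f_l\ \text{ on }S\text{ for all }l,\qquad f^\star\le h^\star+10n\tau,\qquad\epsilon\le10n\tau.
\end{equation}
The models need to be lower bounds only on $S$. This is why the length of a message will not depend on $\epsilon$.

\underline{\textbf{Oracle.}} A client with $k_l\ge1$ must send an affine function $c_l$ such that
\begin{equation}\label{eq:cond}
c_l\le f_l\ \text{ on }S\qquad\text{and}\qquad\P\left[c_l(Y)-h_l(Y)\ge\frac{k_lu}{4}\right]\ge\frac18 .
\end{equation}
This condition takes the place of a variance bound. It measures a message against what the same client has sent before.

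\underline{\textbf{Strategy.}} We follow the potential
\[
\Phi:=\log\left(\frac1{\vol C}\int_Ce^{(f^\star-h(y))/\tau}\,dy\right).
\]
Cuts decrease it and cooling may increase it.

\begin{lemma}\label{th:potential}
If Eq.~\eqref{eq:inv} holds, then $\Phi\ge-n\log(1/\epsilon)-10n$. If the cuts in step $(\triangleright)$ satisfy Eq.~\eqref{eq:cond}, that step decreases $\Phi$ by at least $1/64$.
\end{lemma}

\subsection{Selecting the cuts and the temperature}

We first record what a summary tells us about the models.

\begin{lemma}\label{th:summary}
Every summary has the following properties.
\begin{itemize}
\item[(i)] $\P[\langle w,Y-x\rangle\ge\|w\|/25]\ge1/4$ for all $w$.
\item[(ii)] $h(x)+\sum_lJ_l\le h^\star+3n\tau$. In particular, $\sum_lJ_l\le3n\tau$.
\item[(iii)] If Eq.~\eqref{eq:inv} holds, then $|\langle w,y-x\rangle|\le64n\|w\|$ for all $w$ and all $y\in S$.
\end{itemize}
\end{lemma}

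By part (ii), small reports in step $(\diamond)$ certify that the models are accurate at the current temperature.

\begin{lemma}\label{th:cool}
If $k_1+\dots+k_m<b$, then $f(x)\le h^\star+5n\tau$, and halving $\tau$ increases $\Phi$ by at most $5n$.
\end{lemma}

We now construct the message of a client with $k_l\ge1$. The client takes any vector $g$ with
\begin{equation}\label{eq:subgrad}
f_l(y)\ge f_l(x)+\langle g,y-x\rangle-u/4\qquad\text{for all }y\in C,
\end{equation}
for instance a subgradient. It forms the gradient difference $w:=g-\nabla a_l$, and sets $\delta:=k_lu$ and $\rho:=250(J_l+\delta)$. A long vector $w$ would be expensive to encode, so the client clips it:
\[
(v,\beta):=\begin{cases}(w,\ J_l+\delta)&\text{if }\|w\|\le\rho,\\ (\rho w/\|w\|,\ 0)&\text{otherwise.}\end{cases}
\]
It obtains $\hat v$ by rounding each coordinate of $M^{1/2}v$ to a nearest multiple of $\delta/(256n^{3/2})$ and multiplying the result by $M^{-1/2}$. Hence $\|\hat v-v\|\le\delta/(256n)$. The message consists of the $n$ integers from the rounding and one bit saying whether $w$ was clipped. It determines the cut
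\begin{equation}\label{eq:cut}
c_l(y):=a_l(y)+\beta-\delta/2+\langle\hat v,y-x\rangle .
\end{equation}

\begin{lemma}\label{th:cut}
If Eq.~\eqref{eq:inv} holds, the cut in Eq.~\eqref{eq:cut} satisfies Eq.~\eqref{eq:cond}.
\end{lemma}

An unclipped cut is useful because it lies above the model on average. A clipped cut is useful because it is steep. So a large gradient difference, which would mean a large variance in a stochastic gradient method, also produces progress here.

\subsection{Bounding the number of bits}

The length of a message grows with $\log(1+J_l/u)$, and Lemma~\ref{th:summary}(ii) controls the sum of these terms.

\begin{lemma}\label{th:bits}
An iteration of Algorithm~\ref{al:main} uses $O((m+n)\log2n)$ bits.
\end{lemma}

Finally, the tolerances in Definition~\ref{def:summary} are loose enough for sampling.

\begin{proposition}\label{th:time}
Suppose $C$ is given by a membership oracle and lies between known balls of radii $r$ and $R$. With probability $1-p$, all the summaries in a run of Algorithm~\ref{al:main} can be computed with $\mathrm{poly}(m,n,\log\frac{R}{r\epsilon p})$ arithmetic operations and membership queries. This requires no further messages from the clients.
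\end{proposition}

\section{Applications}\label{sec:app}

\subsection{Finite-sum problems}

Theorem~\ref{th:main} is also a statement about a single machine. A sum of $m$ convex functions can be minimized with $O((m+n)\log(1/\epsilon))$ subgradients and $O(mn\log(1/\epsilon))$ values of individual summands. The center-of-gravity method uses $O(mn\log(1/\epsilon))$ subgradients.

The saving matters most when subgradients have to be computed from values. Applying the derivative-free method of \cite{LSV18} to $f$ takes $\widetilde O(mn^2)$ values of summands. Its finite-difference idea, used inside Algorithm~\ref{al:main}, gives the following.

\begin{corollary}[Derivative-free finite sums]
Suppose Eq.~\eqref{eq:norm} holds and each $f_l$ is convex and $G$-Lipschitz on $\R^n$. An $\epsilon$-minimizer over $C$ can be found with an expected $O((m+n)\,n\log(1/\epsilon))$ exact values of summands.
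\end{corollary}

\begin{proof}
It is enough to obtain Eq.~\eqref{eq:subgrad} from an expected $O(n)$ values. Let $R$ be the diameter of $C$, $s=u/(16G\sqrt n)$ and $t=su/(16nGR)$. Draw $z$ uniformly from $x+[-s,s]^n$. Let $d^+$ and $d^-$ be the vectors of forward and backward difference quotients of $f_l$ at $z$ with step $t$. Every subgradient $g'$ at $z$ satisfies $d^-\le g'\le d^+$ coordinatewise.

As a function of $z_i$, the quotient $d_i^-$ is $d_i^+$ shifted by $t$, and $|d_i^+|\le G$. Integrating over $z_i$ gives $\E[d_i^+-d_i^-]\le Gt/s$. So $\|d^+-d^-\|_1\le u/(8R)$ with probability at least $1/2$, and we redraw $z$ until this holds. Then, for $y\in C$,
\[
f_l(y)\ge f_l(z)+\langle g',y-z\rangle\ge f_l(x)+\langle d^+,y-x\rangle-2Gs\sqrt n-u/8 ,
\]
which is Eq.~\eqref{eq:subgrad} with $g=d^+$.
\end{proof}

\subsection{Federated optimization}

The next corollary covers ill-conditioned losses, constraints known to only one client, and a discrete problem.

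\begin{corollary}
Let $B:=(m+n)\,n\log(2n)$ and $\epsilon\in(0,1/2]$. The following tasks have deterministic protocols.
\begin{itemize}
\item[(i)] Let $F_1,\dots,F_m$ be convex and $L$-smooth on the ball of radius $R$ about the origin, with $\|\nabla F_l(0)\|_2\le LR$. Let their average be $\mu$-strongly convex and $\kappa=L/\mu$. A point within $\epsilon R$ of its minimizer on the ball costs $O(B\log(\kappa/\epsilon))$ bits.
\item[(ii)] Suppose Eq.~\eqref{eq:norm} holds, $C$ has diameter at most $1$, and client $l$ also owns a closed convex set $K_l$, with $K:=C\cap\bigcap_lK_l\ne\emptyset$. A point $x\in C$ with $f(x)\le\min_Kf+\epsilon$ and $\sum_l\mathrm{dist}(x,K_l)\le2\epsilon$ costs $O(B\log(m/\epsilon))$ bits.
\item[(iii)] Let $F_l:2^{\{1,\dots,n\}}\to\{0,\dots,W\}$ be submodular, with $W\ge1$. An exact minimizer of $\sum_lF_l$ costs $O(B\log(2mW))$ bits.
\end{itemize}
\end{corollary}

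\begin{proof}
In each case we rescale and apply Theorem~\ref{th:main}. In (i), the functions are $2LR$-Lipschitz, and an error of $\mu\epsilon^2R^2/2$ in their average suffices. In (ii), we minimize $\sum_l(f_l+\mathrm{dist}(\cdot,K_l)/\epsilon)$ to accuracy $\epsilon$. This sum is at most $1+m/\epsilon$, and its minimum is at most $\min_Kf\le1$. In (iii), we minimize the sum of the Lov\'asz extensions on $[0,1]^n$ to accuracy $1/2$. Its value at the returned point is an average of the values of $\sum_lF_l$ on at most $n+1$ level sets of that point. One of these sets is therefore optimal, and the clients send their values on all of them.
\end{proof}

Up to logarithms, part (i) improves on the cost of ADIANA once $\kappa$ exceeds $m+n^2/m$. For $m\ge n$, it shows that the uplink cost need depend on the condition number only through a logarithm.

\appendix
\section*{Supplementary Material}

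\section{Background and related work}

\textbf{Background.} Tsitsiklis and Luo \cite{TL87} introduced the bit complexity of convex optimization for two parties. For general convex functions, they quantized the center-of-gravity method and obtained $O(n^2\log(1/\epsilon)\log(n/\epsilon))$ bits. With $m$ clients, their approach costs $\widetilde O(mn^2)$. Alistarh and Korhonen \cite{AK20} proved that averaging costs $\Omega(mn\log(1/\epsilon))$ bits at high accuracy in the point-to-point model, and raised the question of the dependence on $\kappa$. Theorem~\ref{th:tight}(i) is a standard volume bound in the same spirit. We include it to have a statement in our model.

\textbf{Related work.} One line of work compresses the messages of gradient methods. Quantizing differences from a stored vector is the idea of DIANA \cite{MGTR19}, which was accelerated in \cite{LKQR20}; see \cite{CMR26} for a recent comparison of bounds. He, Huang and Yuan \cite{HHY23} showed that ADIANA is nearly optimal among linear-spanning methods with independent unbiased compressors. Their lower bound does not restrict Algorithm~\ref{al:main}, which is outside that class and whose iteration count depends on $n$.

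A second line designs protocols for structured problems, starting with linear systems, regression and linear programs \cite{VWW20}. Ghadiri et al.\ \cite{GLP+24} obtained $\widetilde O(mn+n^2)$ bits for least squares and $\widetilde O(mn^{3/2}+n^2)$ bits for well-conditioned linear programs. Those two bounds hold in the more demanding point-to-point model.

The closest result to ours is \cite[Theorem 1.13]{GLP+24}, which builds on \cite{DJL+22}. It minimizes a sum of Lipschitz convex functions in the blackboard model with $\widetilde O(\sum_ln_l^2)$ bits when $f_l$ depends on $n_l$ coordinates. That bound is preferable for small supports. For general summands it is $\widetilde O(mn^2)$, and Theorem~\ref{th:main} improves it by a factor of $\min\{m,n\}$, up to logarithms.

\section{Preliminaries}

The following facts about log-concave distributions are known. Part (i) is the extension of Gr\"unbaum's inequality that follows from the $1/e$ bound for laws with increasing failure rate \cite{BP65}. For the other parts, see \cite{KV06,LV07}. We give short proofs to fix the constants.

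\begin{lemma}\label{th:lc}
Let $V$ be continuous and convex on a convex body $D\subset\R^n$, with minimum $0$. Let $Y$ have density proportional to $e^{-V}$ on $D$ and mean $\bar x$. Write $\sd(w)$ for the standard deviation of $\langle w,Y\rangle$.
\begin{itemize}
\item[(i)] $\P[\varphi(Y)\ge\E\varphi(Y)]\ge1/e$ for every continuous concave $\varphi:D\to\R$.
\item[(ii)] $\P[\langle w,Y-\bar x\rangle>\sd(w)/10]\ge1/4$ for $w\ne0$.
\item[(iii)] $\E V(Y)\le n$ and $\E V(Y)^2=O(n^2)$.
\item[(iv)] $|\langle w,z-\bar x\rangle|\le3(n+V(z))\sd(w)$ for all $w$ and all $z\in D$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The set $\{(y,s):y\in D,\ \varphi(y)\ge s\}$ is convex. Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem), so $Q(s):=\P[\varphi(Y)\ge s]$ is log-concave. Also, $\P[Q(\varphi(Y))\le p]\le p$ for $p\in[0,1]$. Jensen's inequality gives $-\log Q(\E\varphi(Y))\le\E[-\log Q(\varphi(Y))]\le1$.

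(ii) A log-concave density on $\R$ with variance $1$ is bounded by $1$ \cite[Lemma 5.5]{LV07}. By (i), the probability is at least $1/e-1/10>1/4$.

(iii) Let $V(z)=0$ and $0<\theta<1$. Integrating only over $z+\theta(D-z)$ and using convexity gives $\int_De^{-V}\ge\theta^n\int_De^{-\theta V}$. Hence $\E e^{(1-\theta)V(Y)}\le\theta^{-n}$. Jensen's inequality and $\theta\to1$ give the first claim. Taking $\theta=1/2$ gives $\P[V(Y)\ge s]\le2^ne^{-s/2}$, and so the second.

(iv) Let $\theta=1/(2n+2V(z))$ and $T(y)=(1-\theta)y+\theta z$. Then $V(T(y))\le V(y)+\theta V(z)$. For $\psi\ge0$, integrating only over $T(D)$ gives
\[
\E\psi(Y)\ge(1-\theta)^ne^{-\theta V(z)}\,\E\psi(T(Y))\ge\tfrac12\E\psi(T(Y)).
\]
With $\psi(y)=\langle w,y-\bar x\rangle^2$, this yields $\sd(w)^2\ge\frac12\theta^2\langle w,z-\bar x\rangle^2$.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

In this section, Lemma~\ref{th:lc} is applied with $D=C$ and $V=(h-h^\star)/\tau$. By Definition~\ref{def:summary}, $\sd(w)\le\|w\|\le2\sd(w)$. We fix a minimizer $y^\star$ of $f$.

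\subsection{Proof of Lemma~\ref{th:potential}}

By convexity and Eq.~\eqref{eq:norm}, $S$ contains $(1-\epsilon)y^\star+\epsilon C$. Thus $\vol S\ge\epsilon^n\vol C$. On $S$, Eq.~\eqref{eq:inv} gives $f^\star-h\ge-\epsilon\ge-10n\tau$. This proves the lower bound.

Let $h^+$ and $\Phi^+$ be the values after step $(\triangleright)$, and let $E_l$ be the event in Eq.~\eqref{eq:cond}. No model decreases, and $u/\tau=1/b$. Hence
\[
\frac{h^+(Y)-h(Y)}{\tau}\ge X:=\sum_{l:\,k_l\ge1}\frac{k_l}{4b}\mathbf 1_{E_l}.
\]
Since $\sum_lk_l=b$, we have $0\le X\le1/4$ and $\E X\ge1/32$. Therefore
\[
e^{\Phi^+-\Phi}=\E e^{-(h^+-h)/\tau}\le\E[1-X/2]\le1-\tfrac1{64}.\qed
\]

\subsection{Proof of Lemma~\ref{th:summary}}

(i) This follows from Lemma~\ref{th:lc}(ii), because $\sd(w)/10-\eta\|w\|\ge\|w\|/25$.

(ii) Let $a=\sum_la_l$. Then $a\le h$ and $a(x)=h(x)\ge h^\star$, so $\langle\nabla a,y-x\rangle_+\le h(y)-h^\star$ on $C$. Take expectations. Part (i) and Lemma~\ref{th:lc}(iii) give
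\begin{equation}\label{eq:slope}
\|\nabla a\|\le100n\tau.
\end{equation}
It follows that $\E a=h(x)+\langle\nabla a,\bar x-x\rangle\ge h(x)-\tau$. Hence
\[
h(x)+\sum_lJ_l\le h(x)+\E h-\E a+mu\le(h^\star+n\tau)+\tau+n\tau\le h^\star+3n\tau.
\]

(iii) For $y\in S$, Eq.~\eqref{eq:inv} gives $h(y)\le f^\star+\epsilon\le h^\star+20n\tau$, that is, $V(y)\le20n$. By Lemma~\ref{th:lc}(iv), $|\langle w,y-x\rangle|\le63n\|w\|+\eta\|w\|$. \qed

\subsection{Proof of Lemma~\ref{th:cool}}

If $\sum_lk_l<b$, the constraint on the partial sums was never binding. So $f_l(x)-h_l(x)-J_l<(k_l+1)u$ for every $l$. Summing and using Lemma~\ref{th:summary}(ii),
\[
f(x)\le h^\star+3n\tau+(b+m)u\le h^\star+5n\tau.
\]
In particular, $(f^\star-h)/\tau\le5n$ on $C$. Halving $\tau$ squares the integrand in $\Phi$, and so multiplies it by at most $e^{5n}$. \qed

\subsection{Proof of Lemma~\ref{th:cut}}

Since $k_l\ge1$, we have $f_l(x)\ge h_l(x)+J_l+\delta$ and $u\le\delta$. Eq.~\eqref{eq:subgrad} then gives
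\begin{equation}\label{eq:tangent}
f_l(y)\ge a_l(y)+J_l+\tfrac34\delta+\langle w,y-x\rangle\qquad\text{for all }y\in C.
\end{equation}
By Lemma~\ref{th:summary}(iii), $|\langle\hat v-v,y-x\rangle|\le\delta/4$ on $S$. Hence
\begin{equation}\label{eq:rounded}
c_l(y)\le a_l(y)+\beta-\tfrac14\delta+\langle v,y-x\rangle\qquad\text{for all }y\in S.
\end{equation}

\emph{Unclipped case.} Here $v=w$ and $\beta=J_l+\delta$, so Eqs.~\eqref{eq:tangent} and \eqref{eq:rounded} give $c_l\le f_l$ on $S$. By Lemma~\ref{th:summary}(ii), $J_l\le3n\tau\le3nb\delta$. Thus $\|\hat v\|\le\rho+\delta\le1001nb\delta$, and
\[
\E[c_l-h_l]=J_l+\tfrac12\delta+\langle\hat v,\bar x-x\rangle-\E[h_l-a_l]\ge\tfrac12\delta-\eta\|\hat v\|\ge\tfrac14\delta .
\]
The function $c_l-h_l$ is concave. By Lemma~\ref{th:lc}(i), it is at least $\delta/4$ with probability at least $1/e$.

\emph{Clipped case.} Here $\beta=0$ and $v=\theta w$ with $0<\theta<1$. On $S$, we have $f_l\ge a_l$ by Eq.~\eqref{eq:inv}, and $f_l\ge a_l+\langle w,\cdot-x\rangle$ by Eq.~\eqref{eq:tangent}. A convex combination gives $f_l\ge a_l+\langle v,\cdot-x\rangle$. So $c_l\le f_l$ on $S$ by Eq.~\eqref{eq:rounded}.

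Next, $\|\hat v\|\ge\rho-\delta$. By Lemma~\ref{th:summary}(i), $\langle\hat v,Y-x\rangle\ge10J_l+9\delta$ with probability at least $1/4$. The function $h_l-a_l$ is non-negative with mean at most $J_l$, so it exceeds $8J_l$ with probability at most $1/8$. Therefore, with probability at least $1/8$,
\[
c_l(Y)-h_l(Y)\ge10J_l+9\delta-\tfrac12\delta-8J_l\ge\tfrac14\delta.\qed
\]

\subsection{Proof of Lemma~\ref{th:bits}}

Step $(\diamond)$ uses at most $m+b$ bits. In step $(\triangleright)$, $\|v\|\le\rho$. So each of the $n$ integers of client $l$ lies in a publicly known range of size $O(n^{3/2}(1+J_l/u))$. The message has $O(n\log2n+n\log(1+J_l/u))$ bits. At most $b$ clients send a message. By concavity of the logarithm and Lemma~\ref{th:summary}(ii),
\[
\sum_{l:\,k_l\ge1}\log\Big(1+\frac{J_l}u\Big)\le b\log\Big(1+\frac{3n\tau}{bu}\Big)=b\log(1+3n).
\]
The claim follows because $bn\le m+n$. \qed

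\subsection{Proof of Theorem~\ref{th:main}}

Initially $h_l=0$ and $n\tau=1$, so Eq.~\eqref{eq:inv} holds and $\Phi=nf^\star\le n$. Step $(\triangleright)$ preserves Eq.~\eqref{eq:inv}, by Lemma~\ref{th:cut} and because $h^\star$ cannot decrease. Halving $\tau$ preserves it, by Lemma~\ref{th:cool} and the test $5n\tau>\epsilon$.

The temperature is halved at most $H:=\lceil\log_2(5/\epsilon)\rceil$ times. By Lemmas~\ref{th:potential}, \ref{th:cool} and \ref{th:cut}, step $(\triangleright)$ is executed at most
\[
64\,n\big(11+\log(1/\epsilon)+5H\big)=O(n\log(1/\epsilon))
\]
times. So the algorithm stops within the stated number of iterations. At that point, Lemma~\ref{th:cool} and $y^\star\in S$ give
\[
f(x)\le h^\star+5n\tau\le h(y^\star)+\epsilon\le f^\star+\epsilon.
\]
Lemma~\ref{th:bits} gives the number of bits. Exact summaries are functions of the bits already sent, so with them the protocol is deterministic. \qed

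\subsection{Proof of Proposition~\ref{th:time}}

We use the sampling algorithm of \cite{LV06}. For a convex $V$ whose oscillation on $C$ is at most $A$, it samples from $e^{-V}$ within total variation distance $q$ using $\mathrm{poly}(n,\log\frac{(2+A)R}{rq})$ operations, membership queries and values of $V$. Our $h$ is a sum of maxima of polynomially many affine functions, so we only need to bound its oscillation.

By Eq.~\eqref{eq:inv} and Lemma~\ref{th:potential}, the density of $\pi$ is at most $K/\vol C$, where $K=e^{20n}\epsilon^{-n}$. Each message has $\sd(\hat v)\le\rho+\delta=O(1)$. By Chebyshev's inequality, the slab $|\langle\hat v,y-\bar x\rangle|\le2\sd(\hat v)$ contains a fraction at least $3/(4K)$ of the volume of $C$. A slab covering a fraction $\theta$ of the width of a convex body contains a fraction at most $n\theta$ of its volume. So $\langle\hat v,\cdot\rangle$ has oscillation $O(nK)$ on $C$. Summing over the messages and using $1/\tau\le10n/\epsilon$ shows that $\log(2+A)$ is polynomial.

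Polynomially many samples now give items (i) and (ii) of Definition~\ref{def:summary}, from twice the empirical covariance and from the empirical mean \cite{LV07}. For item (iii), observe that
\[
0\le h_l-a_l\le h-a\le(h-h^\star)+|\langle\nabla a,\cdot-x\rangle|.
\]
The right-hand side has second moment $O(n^2\tau^2)$, by Lemma~\ref{th:lc}(iii) and Eq.~\eqref{eq:slope}; the latter uses only items (i) and (ii). Since $\tau/u=b$, a median of means of polynomially many fresh samples estimates $\E[h_l-a_l]$ within $u/2$. Adding $u/2$ gives $J_l$. A union bound over the clients and iterations finishes the proof. \qed

\section{Proof of Theorem~\ref{th:tight}}

\subsection{Lower bounds}

Give client $l$ a point $z_l$ of the unit ball $C$, and let $f_l(y)=\|y-z_l\|_2^2/(4m)$. An $\epsilon$-minimizer is within distance $r:=2\sqrt\epsilon$ of $\frac1m\sum_lz_l$. A deterministic protocol with $t$ bits partitions $C^m$ into at most $2^t$ products $A_1\times\dots\times A_m$, and its output is constant on each. Write $p_l=\vol A_l/\vol C$.

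If the protocol is always correct, $\frac1m(A_1+\dots+A_m)$ lies in a ball of radius $r$. This remains true if we replace each $A_l$ by its closure. The Brunn--Minkowski inequality gives $\frac1m\sum_lp_l^{1/n}\le r$, and the AM--GM inequality gives $\prod_lp_l\le r^{mn}$. Hence $2^tr^{mn}\ge1$.

For a randomized protocol, draw the $z_l$ independently and uniformly, and fix coins for which it succeeds with probability at least $2/3$. The products of measure below $2^{-t}/3$ have total measure at most $1/3$. Every other product has some $p_l\ge(2^{-t}/3)^{1/m}$. Given the output and the other inputs, success confines $z_l$ to a ball of radius $mr$. Hence
\[
\tfrac23\le\tfrac13+(mr)^n(3\cdot2^t)^{1/m}.
\]
It follows that $t\ge mn\log_2\frac1{mr}-(m+1)\log_23\ge mn\log_2\frac1{9mr}$. \qed

\subsection{A variance-reduced oracle for many clients}

Algorithm~\ref{al:main} spends $O(\log2n)$ bits per coordinate and client to halve the error. The protocol below spends the same amount to divide the error by $2n$. It runs the center-of-gravity method with sampled gradient differences, and resets its memory at checkpoints, as SVRG does \cite{JZ13}. We first need an inexpensive way to publish sampling weights. Throughout, an integer $j$ is sent with a prefix code of length $O(\log(2+|j|))$.

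\begin{lemma}\label{th:weights}
Suppose the clients hold numbers $r_l\ge0$ with sum $\sigma$, and let $\Delta>0$ be public. With an expected $O(m+\log(1+\sigma/\Delta))$ bits, they can publish numbers $s_l\ge r_l$ with $\sum_ls_l\le e(\sigma+\Delta)$.
\end{lemma}

\begin{proof}
Number the clients in a uniformly random order and set $R_0=\Delta$. Client $l$ sends $j_l=\lceil mr_l/R_{l-1}\rceil$. Put $s_l=j_lR_{l-1}/m$ and $R_l=R_{l-1}+s_l$. Then $s_l\ge r_l$ and $R_l\le(1+1/m)R_{l-1}+r_l$, so $R_m\le e(\sigma+\Delta)$.

We have $2+j_l\le(3+mr_l/R_l)R_l/R_{l-1}$. Since $R_l\ge r_1+\dots+r_l$ and the order is random, $\E[r_l/R_l]\le1/l$. Thus
\[
\E\sum_l\log(2+j_l)\le\sum_{l=1}^m\log(3+m/l)+1+\log(1+\sigma/\Delta),
\]
and the sum on the right is $O(m)$.
\end{proof}

\underline{\textbf{State.}} Let $\epsilon'=\epsilon/(200n^2)$ and $S'=\{y\in C:f(y)\le f^\star+\epsilon'\}$. The public state consists of a convex body $D\subseteq C$, affine functions $a_l$ with sum $a$, and a number $\Delta\in(\epsilon,1]$. We maintain
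\begin{equation}\label{eq:inv2}
S'\subseteq D,\qquad a_l\le f_l\ \text{ on }D,\qquad a\ge f^\star-\Delta\ \text{ on }D.
\end{equation}
Initially $D=C$, $a_l=0$ and $\Delta=1$. Put $\lambda=\Delta/(200n^2)\ge\epsilon'$ and $\zeta=1/(2\cdot10^5n^2)$, so that $1000\zeta\Delta=\lambda$.

In an iteration, let $Y$ be uniform on $D$, $x=\E Y$ and $\|\cdot\|=\sd(\cdot)$. By Lemma~\ref{th:lc}(iv), $|\langle w,y-x\rangle|\le3n\|w\|$ on $D$. Client $l$ computes a subgradient $g_l$ at $x$ and sets $w_l=g_l-\nabla a_l$. Define
\[
g=\sum_lg_l,\qquad\sigma=\sum_l\|w_l\|,\qquad\psi(y)=\sum_l\langle w_l,y-x\rangle_+ .
\]
The function $f_l-a_l$ is convex and non-negative on $D$, with subgradient $w_l$ at $x$. So $\psi\le f-a\le f-f^\star+\Delta$ on $D$. Together with Lemma~\ref{th:lc}(ii) and Minkowski's inequality, this gives
\begin{equation}\label{eq:psi}
\psi\le2\Delta\ \text{ on }S',\qquad\sigma/40\le\E\psi(Y)\le2,\qquad\E\psi(Y)^2\le\sigma^2 .
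\end{equation}

\underline{\textbf{Oracle.}} Apply Lemma~\ref{th:weights} with $r_l=\|w_l\|$, and let $s=\sum_ls_l$. Draw $N$ independent indices $l_j$ with probabilities $s_l/s$. The vector $v_j=(s/s_{l_j})w_{l_j}$ has norm at most $s$. Client $l_j$ sends $\hat v_j$ with $\|\hat v_j-v_j\|\le\zeta s/(6n)$, which takes $O(n\log2n)$ bits. If $s=0$, take all $\hat v_j=0$. Set
\[
\hat g=\nabla a+\frac1N\sum_j\hat v_j,\qquad\hat\psi(y)=\frac1N\sum_j\langle\hat v_j,y-x\rangle_+ .
\]
Call the iteration \emph{accurate} if $|\hat\psi(y)-\psi(y)|\le\zeta s$ and $|\langle\hat g-g,y-x\rangle|\le\zeta s$ for all $y\in D$.

Before rounding, both estimates are unbiased. Each sampled term is bounded by $3ns$ on $D$ and is $s$-Lipschitz in the norm dual to $\|\cdot\|$. In that norm, $D$ has a $\zeta/8$-net of size at most $(1+48n/\zeta)^n$. Apply Hoeffding's inequality with deviation $\zeta s/4$ at each point of the net. Passing to all of $D$ adds $\zeta s/4$, and rounding adds $\zeta s/2$. So an iteration is inaccurate with probability at most
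\begin{equation}\label{eq:fail}
4(1+48n/\zeta)^n\exp\big(-N\zeta^2/(288n^2)\big).
\end{equation}

\underline{\textbf{Update.}} There are three cases. We analyze them for an accurate iteration.

\emph{Case 1: $s>1000\Delta$.} Replace $D$ by the convex set $\{y\in D:\hat\psi(y)\le2\Delta+\zeta s\}$. It contains $S'$ by Eq.~\eqref{eq:psi}. We have $\sigma\ge s/e-\Delta\ge s/3$, and so $\sigma/80>2\Delta+2\zeta s$. Every point with $\psi\ge\sigma/80$ is therefore removed. By Eq.~\eqref{eq:psi} and the Paley--Zygmund inequality, these points make up at least $1/6400$ of the volume of $D$.

\emph{Case 2: $s\le1000\Delta$ and $\|\hat g\|\ge20\lambda$.} Now $\zeta s\le\lambda$. Replace $D$ by $\{y\in D:\langle\hat g,y-x\rangle\le2\lambda\}$. This set contains $S'$, because $\langle g,y-x\rangle\le f(y)-f(x)\le\lambda$ there. By Lemma~\ref{th:lc}(ii), at least $1/4$ of the volume is removed.

\emph{Case 3: $s\le1000\Delta$ and $\|\hat g\|<20\lambda$.} Then $|\langle g,y-x\rangle|\le61n\lambda$ on $D$. Since $D$ contains a minimizer,
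\[
f(x)-f^\star\le61n\lambda\le\Delta/(2n).
\]
If $\Delta/(2n)\le\epsilon$, return $x$. Otherwise, reset the memory to the tangents $t_l=f_l(x)+\langle g_l,\cdot-x\rangle$, as follows. Each client sends $f_l(x)-a_l(x)$, rounded down to a multiple of $\lambda/m$. It also sends the coordinates of $w_l$ in a public basis orthonormal for $\|\cdot\|$, rounded to multiples of $\lambda/(3mn^{3/2})$. Lowering the decoded tangent by $\lambda/m$ gives a new $a_l$ with $t_l-3\lambda/m\le a_l\le t_l$ on $D$. The new sum satisfies $a\ge f^\star-64n\lambda$ on $D$. So Eq.~\eqref{eq:inv2} holds after we set $\Delta\leftarrow\Delta/(2n)$.

\underline{\textbf{Cost.}} Just before a reset, $\sum_l(f_l(x)-a_l(x))\le2\Delta$ and $\sigma\le1000\Delta$. The $m(n+1)$ integers sent therefore have average magnitude $O(n^4)$. By concavity of the logarithm, a reset takes $O(mn\log2n)$ bits. There are at most $\log(1/\epsilon)/\log(2n)$ resets, so together they take $O(mn\log(1/\epsilon))$ bits.

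As in the proof of Lemma~\ref{th:potential}, $\vol S'\ge(\epsilon')^n\vol C$. So if all iterations are accurate, the protocol returns an $\epsilon$-minimizer within $T=O(n\log(2n/\epsilon))$ iterations. Choose $N=O(n^6(n\log2n+\log T))$ so that Eq.~\eqref{eq:fail} is at most $1/(6T)$. The samples take $O(Nn\log2n)=O(n^9\log(2n/\epsilon))=O(m)$ bits per iteration. Since $\sigma\le80$ and $\Delta>\epsilon$, the weights take an expected $O(m+\log(1/\epsilon))=O(m)$ bits.

Thus the expected cost of the iterations that precede the first inaccurate one is $O(mn\log(2n/\epsilon))$. Abort the protocol if it exceeds six times this bound, or if a step is undefined. An inaccurate iteration occurs with probability at most $1/6$. By Markov's inequality, an accurate run is aborted with probability at most $1/6$. This proves (ii).

For the last claim of Theorem~\ref{th:tight}, the assumptions give $n\le m$ and $18m\le\epsilon^{-1/4}$. The upper bound is then $O(mn\log(1/\epsilon))$, and the lower bound is at least $\frac{mn}4\log_2(1/\epsilon)$. \qed

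\end{document}
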